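# Personalized Pricing with a Zero Privacy Budget: The Power and Limits of Anticipating Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Simchi-Levi and Wang (2020) study personalized pricing with generalized linear demand under *anticipating* $(\varepsilon,\delta)$-differential privacy. This notion treats contexts and realized demands as a fixed database, and protects each record against later prices. For $d$ features and $T$ periods they obtain regret $\tilde O(\varepsilon^{-1}\sqrt{d^3T})$. We determine, up to logarithmic factors, how far this bound can be improved under their definition. For bounded demands and contexts fixed in advance, we construct a computationally inefficient policy with $\varepsilon=\delta=0$ and regret $\tilde O(d\sqrt T)$. In the worst case over feature maps this is optimal even without privacy. We then show that the constraint can still be costly. In a model with a list price and one discount, non-private regret is $\tilde O(\sqrt{dT})$. Yet for $T\gtrsim d^4\ln T$, every policy with $\delta=0$ and $\varepsilon\lesssim d^{3/2}/T$ has worst-case regret $\Omega(d^{3/4}\sqrt T)$. Finally, a policy with $\varepsilon=\delta=0$ can publish purchase decisions. Our upper bound therefore also exposes a weakness of the definition.

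## 1. Introduction

A retailer who learns demand from past customers lets their data influence future prices. Chen, Simchi-Levi and Wang (2020), henceforth CSW, limit this influence through anticipating differential privacy. The record of customer $t$ consists of her context $x_t$ and realized demand $y_t$. Changing it, with all other records fixed, should barely change the law of $p_{t+1},\dots,p_T$. Shariff and Sheffet (2018) introduced the same definition for linear contextual bandits.

CSW prove regret $\tilde O(\varepsilon^{-1}\sqrt{d^3T})$ for arbitrary contexts and $\tilde O(d\sqrt T+\varepsilon^{-2}d^2)$ for well-spread i.i.d. contexts. Both bounds diverge as $\varepsilon\to0$. This looks unavoidable, since at $\varepsilon=\delta=0$ the law of future prices cannot depend on past records at all.

It is avoidable, because a database does not react to prices and a market does. Consider three periods with binary prices and demands. Let $p_1$ be a fair coin, $p_2=1$, and
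$$p_3=y_2\oplus(p_1\oplus y_1\oplus1).$$
On every fixed database $p_3$ is a fair coin, so the definition holds with $\varepsilon=\delta=0$. If the first customer buys exactly when the price is zero, however, then $p_3=y_2$. Her response supplies a one-time pad that is uniform on databases and zero in the market.

This paper asks how much learning that effect permits when the contexts are adversarial and the dependence of demand on price is unknown and arbitrarily weak.

### 1.1 Our contributions

**Optimal regret with a zero privacy budget.** Under the assumptions of CSW's general theorem, we give an anticipating $(0,0)$-private policy with regret $O(d\sqrt{T\ln(2d)}\,\ln T)$ (Theorem 1). For logistic demand and worst-case feature maps, the minimax regret is therefore $\tilde\Theta(\min\{T,d\sqrt T\})$ for all $\varepsilon,\delta\ge0$.

**A lower bound caused by privacy.** In a discount model with two relevant prices, we prove regret $\Omega(d^{3/4}\sqrt T)$ when $\delta=0$, $\varepsilon\lesssim d^{3/2}/T$ and $T\gtrsim d^4\ln T$ (Theorem 2). The non-private regret is $O(\sqrt{dT\ln T})$. For $T$ polynomial in $d$, privacy thus multiplies the leading term by a power of $d$.

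**Technical contributions.** The proofs use three ideas.

1. *Testing backward in time.* We test whether demand responds to price with a martingale that reads the data from last to first. This gives a stopping rule that is exactly private.
2. *Reinvesting evidence.* A test at level $e^{-\ell}$ allows us to run any policy whose behavior has an $\ell$-nat description. Optimal learning takes $\tilde O(d^2)$ nats. Collecting them by blind exploration gives only the bound $\tilde O(d^{3/2}\sqrt T)$. We use $O(\ln 2d)$ stages, each of which spends its allowance on better exploration and earns twice as much.
3. *Hiding novelty from the future.* A learner errs more often on unfamiliar customers. We construct contexts for which familiarity depends on the past and is almost invisible from the future. Low regret then leaks $\Omega(d^{3/2})$ nats, more than the market's response can cover.

### 1.2 Organization

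Section 2 reviews earlier work. Sections 3 and 4 give the model and the privacy notion. Sections 5 and 6 construct the policy, and Section 7 states the regret bounds. Sections 8 and 9 discuss the results. Proofs are in the supplementary material.

## 2. Literature Review

**Private pricing and contextual bandits.** Pricing work after CSW covers nonparametric demand (Chen, Miao and Wang 2021) and local privacy (Zhao, Jiang and Yu 2024). For linear bandits, Shariff and Sheffet (2018) obtain $\tilde O(d\sqrt T+d^{3/4}\sqrt{T/\varepsilon})$, and Sarmasarkar (2026) treats generalized linear rewards. Azize and Basu (2024) ask for the optimal rate and record a lower bound with the term $d/(\varepsilon+\delta)$.

Additive privacy costs were obtained by Chen, Li, Rakhlin and Simchi-Levi (2025) for i.i.d. contexts. For adversarial contexts, Zhou (2026) proves $\tilde O(d\sqrt T+d^{5/2}/\varepsilon)$ and reports a concurrent bound of $\tilde O(d\sqrt T+d^2/\varepsilon)$ by Saha et al. Under the definition of CSW, Theorem 1 removes the privacy term altogether. Zhou's guarantee holds under a stronger definition, and we claim no improvement there.

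**Privacy definitions for bandits.** Two works are closest in spirit. Azize and Basu (2023) distinguish databases of realized rewards from databases of potential rewards. They show that the two give the same pure privacy when all actions are visible. Luu (2026) shows, for potential rewards, that hiding a person's own action amplifies privacy, although regret $\Omega(\min\{T,1/\varepsilon\})$ remains. Our upper bound combines realized rewards with hidden actions.

We borrow the one-time pad (Shannon 1949), mixture martingale tests (Robbins 1970), optimal design (Kiefer and Wolfowitz 1960), the analysis of tempered posteriors (Zhang 2006), and rarely switching optimism (Abbasi-Yadkori, Pál and Szepesvári 2011). Summarizing a Gram matrix by few vectors online is familiar from Cohen, Musco and Pachocki (2016).

## 3. Pricing models and assumptions

The contexts $x_1,\dots,x_T$ are arbitrary and fixed in advance, and $T\ge3$. In period $t$ the retailer sees $x_t$ and offers $p_t\in[0,1]$. Given the past, $y_t$ is drawn from a law that depends only on $(x_t,p_t)$. Its mean is $f(\phi_t(p_t)^\top\theta^*)$, where $\phi_t(p)=\phi(x_t,p)\in\mathbb R^d$. The maps $f,\phi$ are known and $\theta^*$ is not. We call this process the *market*.

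We use the following conditions of CSW, with known $B,K\ge1$.

1. $|y_t|\le B$, in the market and in every database.
2. $\|\phi(x,p)\|_2\le1$ and $\|\theta^*\|_2\le1$.
3. $f:\mathbb R\to[0,1]$ satisfies $1/K\le f'\le K$ on $[-2,2]$.

Condition 3 implies $f\ge1/K$ on $[-1,1]$. The *logistic model* has $y_t\in\{0,1\}$ and $f(z)=e^z/(1+e^z)$. The regret is
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\Big[\sup_p\,pf(\phi_t(p)^\top\theta^*)-p_tf(\phi_t(p_t)^\top\theta^*)\Big].$$

Our policy takes prices from a finite menu $P(x)\ni1$. We choose it so that the pairs $(a,\phi(x,a))$, $a\in P(x)$, form a $1/T$-net of $\{(p,\phi(x,p)):p\in[0,1]\}$. This loses at most $1+K$ in total. Regret in Lemmas 2 and 6 is measured against the menu.

Throughout, $C$ denotes constants depending only on $K$ and $B$, and
$$b=d\ln T,\qquad \eta=\frac1{8KB^2},\qquad \kappa=\frac{\eta}{16K^2},\qquad C_1=\frac{20K}\eta,\qquad C_2=\frac{10}\kappa .$$
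In Sections 5 and 6 we assume $d\le\sqrt T$. Otherwise a constant price already has regret at most $d\sqrt T$.

Let $\mu$ be the uniform law on the unit ball. Let $\mathcal G=T^{-4}\mathbb Z^d\cap[-T,T]^d$, so that $\ln|\mathcal G|\le6b$. *Rounding* means coordinatewise rounding toward zero into $\mathcal G$. It moves a vector by at most $T^{-3}$.

## 4. Preliminaries on differential privacy

### 4.1 Anticipating differential privacy

A database is a sequence $D=(o_1,\dots,o_T)$ with $o_t=(x_t,y_t)$. A policy run on $D$ receives these records whatever prices it offers. We write $\pi(\cdot\mid D)$ for the law of its prices.

**Definition 1** (CSW, Definition 2, with zero parameters allowed). A policy $\pi$ is *anticipating $(\varepsilon,\delta)$-private* if, for all $t$, all $D,D'$ differing only in record $t$, and all measurable $A$,
$$\pi(p_{>t}\in A\mid D)\le e^\varepsilon\,\pi(p_{>t}\in A\mid D')+\delta .$$

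We call a policy *perfect* if this holds with $\varepsilon=\delta=0$. Equivalently, for every $s$, the law of $p_{>s}$ depends only on $D_{>s}$. Mixtures of perfect policies are perfect. We use the same terms for policies that start after a period $n$ and read only $D_{>n}$.

### 4.2 The cost of a policy

In this subsection all policies use the finite menus.

**Definition 2.** A policy $\pi$ has *cost at most $\ell$* if some perfect policy $\rho$ satisfies $\pi(\cdot\mid D)\le e^\ell\rho(\cdot\mid D)$ for all $D$.

**Lemma 1.**

(a) If $\pi$ has cost at most $\ell>0$, there is a policy $\pi'$, its *decoy*, such that $e^{-\ell}\pi+(1-e^{-\ell})\pi'$ is perfect.

(b) Suppose an algorithm reads a symbol $\omega_t$ at the start of each period, and is perfect for every fixed sequence $\omega$ in a finite set $\Omega$. Let the symbols instead be generated online from the history and independent randomness, always forming a member of $\Omega$. The resulting policy has cost at most $\ln|\Omega|$.

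## 5. Algorithmic framework

The policy runs several probing stages and then an optimistic price optimizer. Each stage and the optimizer start afresh, without earlier data.

### 5.1 Price probes

Fix $h>0$ and put
$$\lambda(a)=\frac h{h+1-a},\qquad \psi_t(a)=\sqrt{\lambda(a)}\,\big(\phi_t(a)-\phi_t(1)\big),$$
$$\|\theta\|_t=\max_{a\in P(x_t)}|\psi_t(a)^\top\theta|,\qquad r_t=\|\theta^*\|_t .$$
Then $\|\cdot\|_t$ is a seminorm with $\|\theta\|_t\le2\|\theta\|_2$. By the Kiefer–Wolfowitz theorem there is a law $\nu_t$ on $P(x_t)$, depending only on $x_t$, with
$$\|\theta\|_t^2\le d\;\mathbb E_{a\sim\nu_t}(\psi_t(a)^\top\theta)^2\quad\text{for all }\theta. \tag{1}$$

A *probe with hint* $\omega_t\in\mathcal G$ has three steps.

1. Toss a fair coin. On heads, called a *design period*, draw $a_t\sim\nu_t$. On tails, let $a_t$ maximize $|\psi_t(a)^\top\omega_t|$.
2. Draw $\sigma_t=1,-1,0$ with probabilities $\lambda(a_t)/2,\ \lambda(a_t)/2,\ 1-\lambda(a_t)$.
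3. Offer $a_t$ if $\sigma_t=1$, and offer $1$ otherwise.

Ties are broken by fixed rules. Let $\xi_t=(\text{coin},a_t,\sigma_t)$. Its law has finite support and depends only on $(x_t,\omega_t)$. The *signal* of the probe is $v_t=\mathbb E_{\xi_t}(\psi_t(a_t)^\top\theta^*)^2$.

**Lemma 2.** For any hint, a probe has expected regret at most $2h+K^3r_t^2/h$. Moreover,
$$v_t\ge\frac{r_t^2}{2d}\qquad\text{and}\qquad v_t\ge\frac{r_t^2}4-2\|\omega_t-\theta^*\|_t^2 .$$

### 5.2 Our policy

A *stage* starts after some period $n_0$. It is given $\ell\ge1$ and, for each $n>n_0$, a continuation policy $\Pi^n$ of cost at most $\ell$ for the periods after $n$. It uses numbers $Q_{n_0,n}$, constructed in Section 6.1, at the level
$$\alpha=\frac1{T(T-1)(e^\ell-1)} .$$

> **Algorithm 1 (one stage).**
>
> *Regular mode, with probability $1-1/T$.* Draw $U$ uniformly from $(0,1)$. Probe through the first period $n$ with $Q_{n_0,n}\ge U$, then run $\Pi^n$.
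>
> *Decoy mode, with probability $1/T$.* Draw $n$ uniformly from $\{n_0+1,\dots,n_0+T\}$. Probe through period $n$, then run the decoy of $\Pi^n$.
>
> In either mode, everything ends after period $T$.

Let $k_i=2^{i-1}\lceil8\ln T\rceil$, and let $J$ be the first index with $k_J\ge8C_2b$. Set
$$m=k_J,\qquad \ell_i=8k_ib,\qquad H=1088\,C_1b,\qquad h=b\sqrt{J/T}.$$
Then $m\le16C_2b$ and $J\le C\ln(2d)$.

> **Algorithm 2 (the policy).** Start with stage $0$. Stage $i$, for $0\le i<J$, is Algorithm 1 with $\ell=\ell_{i+1}$ and with stage $i+1$ as its continuation. Stage $0$ uses zero hints. Stages $i=1,\dots,J-1$ use Hints$(k_i)$ from Section 6.2. Stage $J$ is the optimizer from Section 6.3.

## 6. Design and analysis of the sub-routines

### 6.1 The backward test

Regard the records and hints as constants, and let $\mathbb E_s$ integrate over $\xi_s$ alone. For $\|\theta\|_2\le1$ define
$$L_t(\theta)=1+\eta\,\sigma_ty_t\,(\phi_t(a_t)-\phi_t(1))^\top\theta,\qquad E_{s,n}=\int\prod_{t=s+1}^nL_t(\theta)\,d\mu(\theta).$$
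We have $|L_t-1|\le1/4$. Since $\sigma_s$ is symmetric given $a_s$, we also have $\mathbb E_sE_{s-1,n}=E_{s,n}$.

Stopping when $E_{n_0,n}$ crosses a threshold would not be perfect, because the crossing probability depends on the records. The next lemma corrects this exactly, and the correction can only make the test stop earlier.

**Lemma 3.** Let $0<\alpha\le1/T$. There are $q_{s,n}\ge0$, for $n_0\le s\le T$ and $n_0<n\le T$, such that $Q_{s,n}:=\sum_{n_0<j\le n}q_{s,j}\le1$ and:

(i) $q_{s,n}=\alpha$ for $n\le s$, while for $n>s$ it is a function of $(o_t,\omega_t,\xi_t)_{s<t\le n}$;

(ii) $\mathbb E_sq_{s-1,n}=q_{s,n}$;

(iii) for $n\ge s$, either $Q_{s,n}=1$ or $q_{s,n}\ge\alpha E_{s,n}$.

By (i), the retailer can compute $Q_{n_0,n}$ at the end of period $n$. Hints generated online are simply substituted into these functions.

**Proposition 1.** For every fixed sequence of hints, Algorithm 1 is perfect.

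In the next two lemmas we imagine that probing continues through period $T$. The actual stage is an initial segment of that process.

**Lemma 4.** In the market, with probability at least $1-1/T$, we have $Q_{n_0,n}=1$ for every $n$ such that
$$\sum_{n_0<t\le n}v_t\ge\frac{4K}{\eta}\big(\ln(1/\alpha)+3b\big).$$
For the level $\alpha$ of Algorithm 1, the right side is at most $C_1(\ell+b)$.

### 6.2 The Hints sub-routine

A good hint raises the guaranteed signal from order $r_t^2/d$ to order $r_t^2$, but adds $O(b)$ to the cost. Hints$(k)$ therefore uses only $k$ of them, at random times.

It maintains weights from the design periods of the current stage:
$$dw_t(\theta)\propto\exp\Big(-\eta\sum_{u<t,\ u\text{ design}}\big(y_u-f(\phi_u(p_u)^\top\theta)\big)^2\Big)\,d\mu(\theta).$$
Let $\hat r_t^2=\int\|\theta\|_t^2\,dw_t$. Time is cut into consecutive blocks. A block closes as soon as its sum of $\hat r_t^2$ reaches $H$.

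In advance, the sub-routine selects a uniformly random $k$-subset of $\{1,\dots,m\}$. At the start of block $j\le m$ it draws $\theta_j$ from the current weights. Throughout a selected block $j$, the hint is the rounding of $\theta_j$. All other hints are zero.

**Lemma 5.** Let $8\ln T\le k\le m$. Let $\tau$ be the last period of block $m$, or $T$ if that block never closes. In the market, with probability at least $1-4/T$,
$$\sum_{n_0<t\le\tau}r_t^2\le2m(H+4)+2C_2db,$$
and, if block $m$ closes, $\sum_{n_0<t\le\tau}v_t\ge kH/64$.

### 6.3 The price optimizer

Let $\Lambda_t=I+\sum_{u<t}\phi_u(p_u)\phi_u(p_u)^\top$, summing over the optimizer's own periods. Start with $V=\tilde V=I$ and $\hat\theta=0$, and put $\beta^2=4+9K^2b/\eta$. In period $t$:

1. While $\Lambda_t\not\preceq2V$, take a top unit eigenvector $u$ of $V^{-1/2}\Lambda_tV^{-1/2}$. Let $z=V^{1/2}u$, with rounding $\tilde z$. Add $zz^\top$ to $V$ and $\tilde z\tilde z^\top$ to $\tilde V$.
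2. If $V$ changed, let $\hat\theta$ minimize $\sum_{u<t}(y_u-f(\phi_u(p_u)^\top\theta))^2$ over the points of $\mathcal G$ in the unit ball.
3. Offer the menu price maximizing $pf(\phi_t(p)^\top\hat\theta)+2K\beta\|\phi_t(p)\|_{\tilde V^{-1}}$.

The rank-one updates keep the description of this policy short.

**Lemma 6.** From any starting period, the optimizer has cost at most $28b^2$ and expected regret at most $Cb\sqrt T$.

## 7. Regret analysis

### 7.1 The general case

**Theorem 1.** Under Conditions 1–3 there is an anticipating $(0,0)$-private policy such that, for every $\theta^*$ and every context sequence fixed in advance,
$$\mathrm{Regret}\le C\,d\sqrt{T\ln(2d)}\,\ln T .$$

The rate is optimal up to logarithmic factors. The following is the standard hypercube bound for linear bandits (Dani, Hayes and Kakade 2008), transferred to pricing.

**Proposition 2.** For every $d$ and $T$ there is a feature map for the logistic model under which every policy, private or not, has worst-case regret at least $\min\{T,d\sqrt T\}/24$.

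**Remark 1 (linear bandits).** Theorem 1 also holds for linear contextual bandits under Definition 1 of Shariff and Sheffet (2018), with bounded rewards, Condition 2 and decision sets fixed in advance. Take $\lambda\equiv1$ and replace the price $1$ by a default action in each decision set. A probe then has regret at most $2r_t\le h+r_t^2/h$. The other proofs use only $|f|\le1$ and the bounds on $f'$ over $[-1,1]$. Thus a lower bound that becomes linear in $T$ as $\varepsilon+\delta\to0$ needs a stronger privacy definition in that setting.

### 7.2 A lower bound for personalized discounts

The *discount model* is the logistic model with $\|x\|_2\le1$ and
$$\phi(x,p)=x\,\mathbf 1\{p\le\bar p\},$$
where $\bar p<1$ is known. Only the prices $\bar p$ and $1$ can be optimal.

Without privacy, the regret is $O(\sqrt{dT\ln T})$ for arbitrary contexts. Indeed, with two actions, SquareCB has expected regret $O(\sqrt{T(R+1)})$ given an online regression method with square-loss regret $R$ (Foster and Rakhlin 2020, Theorem 1). Exponential weights over a $1/T$-net give $R=O(d\ln T)$.

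**Theorem 2.** There is a universal $c>0$ with the following property. Let $d\ge5$ and $T\ge2d^4\ln T$. For a suitable $\bar p=\bar p(d,T)$, every anticipating $(\varepsilon,0)$-private policy for the discount model with $0\le\varepsilon\le c\,d^{3/2}/T$ has
$$\mathrm{Regret}\ge c\,d^{3/4}\sqrt T$$
for some $\theta^*$ and some context sequence fixed in advance. On this instance every customer's expected demand is nonincreasing in price.

**Remark 2 (the role of $\delta$).** Theorem 2 fails for $\delta$ polynomially small in $T$. Run stage $0$ in regular mode with $\alpha=\delta/(2T)$, followed by SquareCB. On any database it stops with probability at most $\delta/2$, so it is $(0,\delta)$-private. In the discount model the vectors $\psi_t(a)$ are parallel, so we can arrange $v_t\ge r_t^2/2$. Lemmas 2 and 4, with $h$ retuned, then give regret $O(\sqrt{T(d\ln T+\ln(1/\delta))})$.

## 8. Discussion and insights

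### 8.1 What a zero budget fails to protect

Theorem 1 does not provide free protection for customers. After probing, Algorithm 2 typically runs an optimizer with no privacy noise. A perfect policy can even disclose purchases on purpose.

**Proposition 3.** Consider the logistic market with $d=1$, $\phi(x,p)=-p$ and $\theta^*=1$. Let $n=\lceil200(k+\ln T)\rceil$ and suppose $n+2k\le T$. There is a perfect policy with regret at most $n+k$ in this market such that, with probability at least $1-1/T$,
$$(p_{n+k+1},\dots,p_{n+2k})=(y_{n+1},\dots,y_{n+k}).$$

This concerns what Definition 1 permits. It is not an attack on the algorithm of CSW.

### 8.2 A safer definition

One can let a record contain the customer's demand at every price, as in the table formulation of Azize and Basu (2023). A market is then a mixture of fixed databases. Under a $(0,0)$ guarantee the law of $p_t$ depends only on $x_t$, so both the learning and the disclosure above become impossible. Our results support stating anticipating privacy in this form.

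## 9. Conclusions and future directions

Under the definition of CSW, the worst-case rate over feature maps is $\tilde\Theta(\min\{T,d\sqrt T\})$ at every privacy level. For personalized discounts at long horizons, a zero budget raises the rate from $\tilde O(\sqrt{dT})$ to between $\Omega(d^{3/4}\sqrt T)$ and $\tilde O(d\sqrt T)$. We have not determined that exponent. Our stopping rule and decoys may take exponential time to compute, and Lemma 5 needs contexts fixed in advance. Whether either restriction can be removed is open.

---

# Supplementary material: proofs

## EC.1 Privacy tools

**Proof of Lemma 1.** (a) Put $\pi'=(e^\ell\rho-\pi)/(e^\ell-1)$. This is a probability law for each $D$. Its marginal on $p_{\le t}$ depends only on $(o_{<t},x_t)$, because this is true of $\rho$ and $\pi$. Sampling from its successive conditional laws therefore implements it as a policy.

(b) Let $\Gamma_\omega$ be the policy with fixed sequence $\omega$. Fix $D$, and run the adaptive policy $\pi$ and every $\Gamma_\omega$ on the same random seed. The prices of $\pi$ equal those of $\Gamma_\omega$ for the realized $\omega$. Hence $\pi(p\mid D)\le\sum_{\omega\in\Omega}\Gamma_\omega(p\mid D)$. Take $\rho$ to be the uniform mixture of the $\Gamma_\omega$. ∎

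**Proof of Lemma 3.** Set $q_{T,n}=\alpha$ and proceed downward in $s$. Given level $s$, set $q_{s-1,n}=\alpha$ for $n<s$. For $n=s,s+1,\dots,T$ in turn, let
$$R=1-Q_{s-1,n-1},\qquad X=\min\{R,\ q_{s,n}E_{s-1,n}/E_{s,n}\}.$$
By (ii) for smaller $n$,
$$\mathbb E_sX\le q_{s,n}\le1-Q_{s,n-1}=\mathbb E_sR .$$
Define
$$q_{s-1,n}=X+\frac{q_{s,n}-\mathbb E_sX}{\mathbb E_sR-\mathbb E_sX}\,(R-X),$$
with $0/0=0$. Then $X\le q_{s-1,n}\le R$, so $Q_{s-1,n}\le1$. Properties (i) and (ii) hold by construction.

For (iii), suppose first that $Q_{s,n}=1$. Then $Q_{s-1,n}\le1$ has mean one, so it equals one on the support of $\xi_s$. Otherwise $q_{s,n}\ge\alpha E_{s,n}$. If $X=R$, then $Q_{s-1,n}=1$. If $X<R$, then $q_{s-1,n}\ge X\ge\alpha E_{s-1,n}$. The remaining case $n=s-1$ holds because $E_{n,n}=1$. ∎

**Proof of Proposition 1.** Fix $D$ and $s\ge n_0$. Draw all the independent $\xi_t$ in advance and condition on $\xi_{>s}$, whose law depends only on $D_{>s}$.

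By Lemma 3(ii), a regular stop at $n$ has conditional probability $(1-1/T)q_{s,n}$. A decoy stop at $n$ has probability $T^{-2}$. By Lemma 3(i), these numbers and the probability of never stopping do not involve $D_{\le s}$.

If the stage stops at $n>s$, or never stops, then $p_{>s}$ is produced from $\xi_{>s}$ and a continuation that reads only $D_{>n}$.

For $n\le s$, the two kinds of stop have probabilities $(1-1/T)\alpha$ and $T^{-2}=(1-1/T)\alpha(e^\ell-1)$. Together they run the perfect mixture of Lemma 1(a). Their joint contribution to the law of $p_{>s}$ therefore also depends only on $D_{>s}$. ∎

## EC.2 Behavior in the market

Let $\mathcal B$ be the ball of radius $1/T$ about $(1-1/T)\theta^*$. It lies in the unit ball and within $2/T$ of $\theta^*$, and $\mu(\mathcal B)=e^{-b}$. We use Ville's inequality: a nonnegative supermartingale started at one ever exceeds $A$ with probability at most $1/A$.

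**Proof of Lemma 2.** Write $g(p)=f(\phi_t(p)^\top\theta^*)$ and $r=r_t$. For a menu price $a$, let $u=1-a$. Then
$$|g(a)-g(1)|\le Kr\sqrt{\frac{h+u}h}\le\frac{h+u}K+\frac{K^3r^2}{4h}.$$
Since $g(a)\ge1/K$, we get $ag(a)-g(1)\le h+K^3r^2/(4h)$. This bounds the regret of price $1$. Probing at $a$ adds at most
$$\frac{\lambda(a)}2\big(u+|g(a)-g(1)|\big)\le\frac h2+\frac{Kr}2\le h+\frac{K^2r^2}{8h}.$$
This proves the regret bound.

The first bound on $v_t$ follows from (1). For the second, put $e=\|\omega_t-\theta^*\|_t$. On tails,
$$|\psi_t(a_t)^\top\theta^*|\ge\|\omega_t\|_t-e\ge r-2e,$$
so its square is at least $r^2/2-4e^2$. Tails has probability $1/2$. ∎

**Proof of Lemma 4.** Let $X=L_t(\theta^*)-1$. Given the past and $a_t=a$,
$$\mathbb EX=\frac{\eta\lambda(a)}2\,(g(a)-g(1))\,(\phi_t(a)-\phi_t(1))^\top\theta^*\ge\frac\eta{2K}(\psi_t(a)^\top\theta^*)^2,$$
and $\mathbb EX^2\le\eta^2B^2(\psi_t(a)^\top\theta^*)^2$. Since $1/(1+X)\le1-X+2X^2$, averaging over $a_t$ gives
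$$\mathbb E[1/L_t(\theta^*)\mid\text{past},\omega_t]\le e^{-\eta v_t/(4K)} .$$
By Ville's inequality, with probability at least $1-1/T$ and for all $n$,
$$\sum_{n_0<t\le n}\ln L_t(\theta^*)\ge\frac\eta{4K}\sum_{n_0<t\le n}v_t-\ln T .$$

Each $\ln L_t$ is $\frac13$-Lipschitz on the unit ball. Restricting the integral to $\mathcal B$ gives $\ln E_{n_0,n}\ge\frac\eta{4K}\sum v_t-3b$. Under the stated condition $\alpha E_{n_0,n}\ge1$, and Lemma 3(iii) gives $Q_{n_0,n}=1$. The last claim follows from $\ln(1/\alpha)\le\ell+2b$. ∎

For the next two proofs, define for $\|\theta\|_2\le1$
$$f_t(\theta)=f(\phi_t(p_t)^\top\theta),\qquad Z_t(\theta)=\eta\big[(y_t-f_t(\theta))^2-(y_t-f_t(\theta^*))^2\big].$$
Expanding the squares and applying Hoeffding's lemma gives
$$\mathbb E[e^{-2Z_t(\theta)}\mid\text{past},p_t]\le e^{-\eta(f_t(\theta)-f_t(\theta^*))^2},\qquad |Z_t(\theta)|\le\tfrac12\|\theta-\theta^*\|_2. \tag{2}$$

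**Proof of Lemma 5.** In this proof set $Z_t=0$ outside design periods. Let $\mathcal H_t$ be generated by the coins and by $(a_u,\sigma_u,y_u)$ for design periods $u\le t$. The weights and block boundaries are determined by this filtration. Because the contexts are fixed, $\mathcal H_T$ is independent of the selected subset and of the seeds used to draw the $\theta_j$.

*Step 1: one period.* Let $u=\theta-\theta^*$. Given $a_t=a$, the outcomes $\sigma_t=1$ and $\sigma_t=-1$ each have probability $\lambda(a)/2$, and lead to prices $a$ and $1$. Therefore
$$\mathbb E\big[\mathbf 1\{\text{design}\}(f_t(\theta)-f_t(\theta^*))^2\big]\ge\frac{\mathbb E_{a\sim\nu_t}(\psi_t(a)^\top u)^2}{8K^2}\ge\frac{\|u\|_t^2}{8K^2d}.$$
Using (2) and $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E[e^{-2Z_t(\theta)}\mid\mathcal H_{t-1}]\le e^{-\kappa\|\theta-\theta^*\|_t^2/d}. \tag{3}$$

*Step 2: consecutive intervals.* Let $I_1,I_2,\dots$ be consecutive intervals, starting after $n_0$, whose endpoints are $\mathcal H$-stopping times. Let $w^j$ be the weights at the start of $I_j$, and put
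$$e_j(\theta)=\frac1d\sum_{t\in I_j}\|\theta-\theta^*\|_t^2 .$$
We claim that, with probability at least $1-1/T$,
$$\sum_j\int\min\{16,e_j\}\,dw^j\le C_2b. \tag{4}$$
Define
$$A_j=\int e^{-\sum_{I_j}Z_t}\,dw^j,\qquad M_j=\int e^{-2\sum_{I_j}Z_t+\kappa e_j}\,dw^j,\qquad N_j=\int e^{-\kappa e_j}\,dw^j .$$
Cauchy–Schwarz gives $A_j^2\le M_jN_j$. The product of the $A_j$ telescopes to $\int e^{-\sum Z_t}d\mu$, which is at least $e^{-b-1}$ by (2) on $\mathcal B$. By (3) and optional stopping, $\mathbb E\prod_jM_j\le1$. So with probability at least $1-1/T$,
$$\sum_j\ln(1/N_j)\le2b+2+\ln T\le5b .$$
Since $16\kappa\le1$, we have $\ln(1/N_j)\ge1-N_j\ge\frac\kappa2\int\min\{16,e_j\}\,dw^j$. This proves (4).

*Step 3: the sum of $r_t^2$.* Let $d_t=\int\|\theta-\theta^*\|_t^2\,dw_t$. Applying (4) to single periods gives $\sum_td_t\le C_2db$. We also have
$$r_t^2\le2\hat r_t^2+2d_t,\qquad \hat r_t^2\le2r_t^2+2d_t .$$
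Each block has $\sum\hat r_t^2\le H+4$, and the first claim follows.

*Step 4: the signal.* Apply (4) also to the first $m$ blocks, truncated at $T$. Call block $j$ *good* if $\sum_{t\in I_j}d_t\le d$ and $e_j(\theta_j)\le1$.

At most $C_2b\le m/8$ blocks fail the first condition. Given $\mathcal H_T$, the $\theta_j$ are independent, and by (4) the expected number failing the second is at most $m/8$. By Hoeffding's inequality, at least $m/2$ blocks are good, except with probability $e^{-m/8}$. By the same inequality for sampling without replacement, at least $k/4$ selected blocks are good, except with probability $e^{-k/8}$.

In a closed, selected, good block, $\sum r_t^2\ge H/2-d$. Allowing for rounding, also $\sum\|\omega_t-\theta^*\|_t^2\le3d$. Since $H\ge100d$, Lemma 2 gives
$$\sum_{t\in I_j}v_t\ge H/8-d/4-6d\ge H/16 .$$
Summing over $k/4$ blocks proves the second claim. Each of the four exceptional events has probability at most $1/T$. ∎

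**Proof of Lemma 6.** Each update preserves $V\preceq\Lambda_t$, because $V^{-1/2}\Lambda_tV^{-1/2}\succeq I+uu^\top$. Each also doubles $\det V$. Since $\Lambda_t\preceq TI$, there are at most $d\log_2T\le2b$ updates, and $\|z\|_2\le\sqrt T$. Hence
$$\|V-\tilde V\|_{\rm op}\le4bT^{-5/2}\le1/2,$$
so $V/2\preceq\tilde V\preceq2V$. When prices are chosen, $\Lambda_t\preceq2V\preceq4\tilde V$.

*Cost.* The price is a function of $x_t$ and $(\hat\theta,\tilde V)$. The path of this pair is determined by at most $2b$ triples (period, $\tilde z$, $\hat\theta$). A fixed path gives a perfect policy. By Lemma 1(b), the cost is at most $2b\ln(1+T|\mathcal G|^2)\le28b^2$.

*Regret.* By (2), Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\eta\sum_{u<t}(f_u(\theta)-f_u(\theta^*))^2\le2\sum_{u<t}Z_u(\theta)+7b$$
for all $t$ and all grid points $\theta$ in the unit ball. When $\hat\theta$ is recomputed, comparison with the rounding of $\theta^*$ gives $\sum_{u<t}Z_u(\hat\theta)\le1$. Thus $\|\hat\theta-\theta^*\|_{\Lambda_t}\le\beta$ at those times, and $\|\hat\theta-\theta^*\|_{\tilde V}\le2\beta$ at all times.

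By optimism, the regret in period $t$ is at most
$$4K\beta\|\phi_t(p_t)\|_{\tilde V^{-1}}\le8K\beta\|\phi_t(p_t)\|_{\Lambda_t^{-1}} .$$
The determinant identity gives $\sum_t\|\phi_t(p_t)\|^2_{\Lambda_t^{-1}}\le2\ln\det\Lambda_{T+1}\le4b$. By Cauchy–Schwarz, the expected regret is at most $16K\beta\sqrt{bT}+1$. ∎

## EC.3 Proof of Theorem 1

*Privacy.* We show by downward induction that stage $i\ge1$, together with everything after it, has cost at most $\ell_i$ from every starting period. For $i=J$ this follows from Lemma 6 and $28b^2\le8mb$.

For $1\le i<J$, the continuation has cost at most $\ell_{i+1}$. By Proposition 1, stage $i$ is then perfect for each fixed hint sequence. Set the hints to zero after the stage stops. They vanish outside at most $k_i$ intervals and are constant on each. Lemma 1(b) bounds the cost by $k_i\ln(T^2|\mathcal G|)\le\ell_i$.

Stage $0$ has a single hint sequence, so the whole policy is perfect.

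*Regret.* Apply Lemmas 4 and 5 conditionally on the history at the start of each stage. Except with probability $6J/T$, every stage reached is in regular mode and their conclusions hold.

On this event, Lemmas 2 and 4 show that stage $0$ has
$$\sum r_t^2\le2dC_1(\ell_1+b)+4\le Cb^2 .$$
For $1\le i<J$,
$$k_iH/64=17C_1k_ib\ge C_1(\ell_{i+1}+b).$$
So stage $i$ stops no later than the close of block $m$, and Lemma 5 again gives $\sum r_t^2\le Cb^2$.

The conditional expected regret of any period is at most one. Lemmas 2 and 6 now give
$$\mathrm{Regret}\le2hT+\frac{CJb^2}h+Cb\sqrt T+6J+1+K\le Cb\sqrt{JT}.\qquad∎$$

## EC.4 Lower bounds

We use two facts about the logistic model. First, $f'\ge1/6$ on $[-1,1]$. Second, demand laws with logits $z$ and $z'$ have KL divergence at most $(z-z')^2/8$.

**Proof of Proposition 2.** Let $\Delta=\min\{1,d/\sqrt T\}$. Choose a piecewise constant $u:[0,1]\to\{\pm1\}^d$ that takes every value on $[1-\Delta/24,1]$. Put $\phi(x,p)=u(p)/\sqrt d$ and $\theta^*=\Delta v/\sqrt d$, with $v$ uniform on $\{\pm1\}^d$.

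If $u(p_t)$ and $v$ differ in $N$ coordinates, the regret of period $t$ is at least $\Delta N/(3d)-\Delta/24$. Flipping one coordinate of $v$ changes the law of the history by KL divergence at most $T(2\Delta/d)^2/8\le1/2$. By Pinsker's inequality, each coordinate is wrong with probability at least $1/4$. Each period therefore costs at least $\Delta/24$ on average. ∎

**Proof of Theorem 2.** Notation in this proof is local. Put
$$m=\Big\lfloor\frac{d-3}2\Big\rfloor,\qquad \gamma=m^{-1/2},\qquad \Delta=\frac{m^{3/4}}{10\sqrt T},$$
$$\zeta^2=\frac\gamma{200},\qquad L=\Big\lfloor\frac T{m^2}\Big\rfloor,\qquad \bar p=1-\frac\Delta6 .$$
Note that $m\ge d/6$. Assume $\varepsilon T\le m^{3/2}/800$.

*Step 1: a random instance.* In $\mathbb R^{2m+2}$ fix orthonormal vectors $e_0,\dots,e_m$, with orthogonal complement $V_1$. Let
$$\bar e_i=\frac{e_0+\dots+e_i}{i+1},\qquad \vartheta=e_0+\dots+e_m .$$
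For $1\le i\le m$, let $u_i$ be the unit vector along $e_i-\bar e_{i-1}$, and let $V_{i+1}=V_i\oplus\mathbb Ru_i$. This sum is orthogonal and $\dim V_i=m+i$. The space $V_{i+1}$ is orthogonal to $\vartheta$, to $\bar e_j$ for $j\ge i$, and to $e_j$ for $j>i$.

There are $m$ phases. Phase $i$ consists of $L_i$ blocks of $m$ periods, where the $L_i$ are independent and uniform on $\{1,\dots,L\}$. Its last block is the *window* $W_i$.

For each period $t$ of phase $i$, draw independently a fair sign $\chi_t$, a *novelty flag* $N_t\sim\mathrm{Bernoulli}(\gamma)$, and a standard Gaussian $g_t$ in $V_i$. Set
$$z_t=\begin{cases}g_t+\zeta\chi_t\,e_i,&N_t=1,\\ g_t+\zeta\chi_t\,\bar e_{i-1},&N_t=0.\end{cases}$$
Let $O$ be an independent Haar orthogonal matrix. Define
$$\theta^*=\Big(\frac{O\vartheta}{\sqrt{2(m+1)}},\ \frac1{\sqrt2}\Big),\qquad x_t=\Big(\frac{\Delta\sqrt{2(m+1)}}{\zeta}\,Oz_t,\ \sqrt2\,\Delta\Big),$$
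with a zero coordinate appended if $d$ is even. Contexts after the last phase are zero. Then $\|\theta^*\|_2=1$, and within the phases
$$x_t^\top\theta^*=\Delta(1+\chi_t)\ge0 .$$

Since $\mathbb Ee^{\|g_t\|^2/4}\le2^{d/2}$, with probability at least $1-1/T$ we have $\|g_t\|^2\le2d+8\ln T$ for all $t$. In that case
$$\|x_t\|^2\le d^3(d+1+4\ln T)/T\le1,$$
and we call the instance *valid*. To define the process on all instances, pass any context of norm above one to the policy as zero, while keeping the demand logits above. Let $\mathbb P$ be the resulting law.

Within the phases, let $M_t=1$ if the policy makes a *mistake*, and $M_t=0$ otherwise. A mistake means that $p_t\le\bar p$ and $\chi_t=-1$, or that $p_t>\bar p$ and $\chi_t=1$. The first kind loses at least $\Delta/12$. The second loses at least $\bar pf(2\Delta)-1/2\ge\Delta/6$.

Let $\mathcal M=\sum_tM_t$. Suppose, for a contradiction, that
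$$\mathbb E_{\mathbb P}\mathcal M\le m^2L/100. \tag{5}$$
We study the correlation between novelty and mistakes in the windows:
$$S_i=\sum_{j\ge i}\sum_{t\in W_j}(N_t-\gamma)M_t .$$

*Step 2: the policy often errs on novel customers.* Condition on the phase lengths and flags. Fix $t$ in phase $i$ with $N_t=1$, and let $\nu$ be the number of earlier novel periods in that phase.

Let $R$ be the reflection that negates $e_i$. Replace $O$ by $OR$ and negate the signs of all novel periods of phase $i$. This involution preserves the distribution of the instance and every context through period $t$, but it reverses $\chi_t$.

Before $t$, the two paired markets differ only in the demand laws of $\nu$ periods. Their laws of $p_t$ therefore have KL divergence at most $\nu\Delta^2/2$, and total variation distance at most $\Delta\sqrt\nu/2$. Their mistake probabilities at $t$ sum to at least $1-\Delta\sqrt\nu/2$.

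Averaging over the other flags, $\Delta^2\mathbb E\nu\le\Delta^2\gamma T/m=1/100$. Hence
$$\mathbb P(M_t=1\mid N_t=1,\text{ lengths})\ge2/5. \tag{6}$$

*Step 3: the windows contain few mistakes overall.* By causality, the expected number of mistakes in block $j$ of phase $i$, given $L_i=l$, is the same for all $l\ge j$. Call it $\mu_{ij}\le m$.

The window $W_i$ has $\sum_j\mu_{ij}/L$ expected mistakes. The whole phase has $\sum_j\mu_{ij}(L-j+1)/L$. At most $L/10$ indices $j$ satisfy $(L-j+1)/L<1/10$. Therefore, by (5),
$$\mathbb E_{\mathbb P}\sum_i\sum_{t\in W_i}M_t\le\frac{m^2}{10}+\frac{10}L\,\mathbb E_{\mathbb P}\mathcal M\le\frac{m^2}5 .$$
Together with (6), this gives
$$\mathbb E_{\mathbb P}S_1\ge\frac{\gamma m^2}5=\frac{m^{3/2}}5. \tag{7}$$

*Step 4: privacy rules out this correlation on fixed databases.* Let $\mathbb Q$ be the same process with all demands replaced by independent fair bits. Then
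$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le T\Delta^2/2=m^{3/2}/200. \tag{8}$$
Under $\mathbb Q$ the database is independent of the policy's randomness, so Definition 1 applies conditionally on the instance and the demands. We claim that
$$\ln\mathbb E_{\mathbb Q}e^{S_1/10}\le\varepsilon T+m^{3/2}/80. \tag{9}$$

Condition on the phase lengths. Let $F_i$ be the expectation of $e^{S_i/10}$ when every record before $W_i$ is replaced by $(0,0)$, and put $F_{m+1}=1$. The variable $S_i$ involves only prices from $W_i$ onward. Replacing one earlier record thus changes this expectation by a factor of at most $e^\varepsilon$. In particular $\mathbb E_{\mathbb Q}e^{S_1/10}\le e^{\varepsilon n_0}F_1$, where $n_0$ counts the periods before $W_1$.

To bound $F_i$, condition also on all signs and flags. Both $e_i-\bar e_i$ and $\bar e_{i-1}-\bar e_i$ are multiples of $u_i$ of norm at most one. So for $t\in W_i$,
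$$z_t=\zeta\chi_t\bar e_i+(g_t+c_tu_i),\qquad |c_t|\le\zeta,$$
and $N_t$ enters only through $c_t$.

Let $H$ be an independent Haar orthogonal map of $V_{i+1}$, extended by the identity. Replace $O$ by $OH$, and replace $g_t$ by $H^{-1}g_t$ in all later phases. This preserves the joint law. It leaves the later contexts unchanged, and turns $Oz_t$ for $t\in W_i$ into
$$O\big(\zeta\chi_t\bar e_i+H(g_t+c_tu_i)\big).$$

Given the vectors $g_t+c_tu_i$, the law of their images under $H$ depends only on their Gram matrix $G+cc^\top$. Here $G$ is an $m\times m$ Wishart matrix with $m+i$ degrees of freedom. On positive definite matrices its density is proportional to
$$(\det G)^{(i-1)/2}\,e^{-\operatorname{tr}G/2}.$$
Whenever $A\succ cc^\top$ we have $\det(A-cc^\top)\le\det A$. So the density of $G+cc^\top$ is everywhere at most $e^{\|c\|^2/2}\le e^{m\zeta^2/2}$ times the density of $G$. At the price of this factor, we may set $c=0$.

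Now remove the conditioning on signs and flags. With $c=0$, the flags in $W_i$ are independent of the database, the prices, the signs and the later flags. For $M\in\{0,1\}$,
$$\mathbb Ee^{(N_t-\gamma)M/10}\le e^{\gamma/100}.$$
Integrating out these flags removes the terms of $W_i$ at a factor of at most $e^{m\gamma/100}$.

Finally, replace by $(0,0)$ the $n_i$ records from the start of $W_i$ to just before $W_{i+1}$, taking $n_m=0$. What remains is $F_{i+1}$. Thus
$$F_i\le\exp\Big(\frac{m\zeta^2}2+\frac{m\gamma}{100}+\varepsilon n_i\Big)F_{i+1}.$$
Multiplying over $i$ and using $\sum_{i\ge0}n_i\le T$ proves (9).

*Step 5: conclusion.* The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^Y$. With $Y=S_1/10$, the bounds (7)–(9) give
$$\frac1{50}\le\frac1{200}+\frac1{80}+\frac1{800}=\frac{15}{800},$$
which is false. Hence (5) fails, and $\mathbb E_{\mathbb P}\mathcal M>m^2L/100\ge T/200$.

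Invalid instances contribute at most one to this expectation, and $T\ge400$. Some valid instance therefore has at least $T/400$ expected mistakes. Its regret is at least
$$\frac{\Delta T}{4800}=\frac{m^{3/4}\sqrt T}{48000}.\qquad∎$$

## EC.5 Proof of Proposition 3

Offer independent fair prices in $\{0,1\}$ for $n$ periods, and let $z_t=\mathbf 1\{y_t\ne p_t\}$. Order the strings in $\{0,1\}^n$ by decreasing number of ones. Cut the list into $2^k$ equal classes labeled by $\{0,1\}^k$, giving the first class the label zero. The *key* is the label of $z$.

Offer price $1$ for the next $k$ periods. Then offer as prices the $k$ purchase bits of those periods, XORed with the key. Offer price $1$ thereafter.

On any fixed database the $z_t$ are independent fair bits. For $s\le n$, records through $s$ affect $p_{>s}$ only through $z_{\le s}$, which is uniform and independent of the later coins. For $s>n$, the uniform key makes the encoded prices uniform. So the policy is perfect.

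By Hoeffding's inequality, strings with at least $0.55n$ ones form a fraction at most $e^{-n/200}\le2^{-k}$ of all strings. They therefore have label zero. In the market the $z_t$ are independent with mean $(1/2+f(1))/2>0.6$. So the key is zero with probability at least $1-e^{-n/200}\ge1-1/T$.

Finally, $pf(-p)$ is increasing on $[0,1]$, so price $1$ is optimal. At most $n+k$ periods incur regret. ∎
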